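\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\teps}{\widetilde{\bm{\epsilon}}{}}
\newcommand{\tby}{\widetilde{\bm{y}}{}}
\newcommand{\hbbeta}{\widehat{\bm{\beta}}{}}
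\newcommand{\hbdelta}{\widehat{\bm{\delta}}{}}
\newcommand{\hbSigma}{\widehat{\bm{\Sigma}}{}}
\newcommand{\hbu}{\widehat{\bm{u}}{}}
\newcommand{\hbv}{\widehat{\bm{v}}{}}
\newcommand{\CS}{C_{\bm{\Sigma}}^{\mathcal{A}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of the Oracle Rate for\\ Transfer Learning with Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data from similar sources can sharpen a high-dimensional quantile regression at a target population. Jin, Yan, Aseltine and Chen (2022) proposed a transfer estimator built on surrogate responses and stated its rate of convergence when the informative sources are known. Their proof imports its hardest step, a bound on the surrogate score, together with the theory of the initial estimators. We give a short proof that derives all of these from two textbook concentration inequalities. The main observation is that, for the Gaussian features of the theorem, the expected quantile score is exactly proportional to the least squares score, and the factor is the density that the procedure estimates. The theorem is false as printed, so we prove a corrected version. One entry of a minimum in the rate, which the original proof does not address, is removed, and conditions implicit in that proof are made explicit. Counterexamples show that none of these corrections can simply be omitted. Under the explicit conditions, the printed rate holds throughout the range in which transfer was claimed to help.
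\end{abstract}

\section{Introduction}\label{sec:intro}

Quantile regression \citep{koenker1978} describes the tails of an outcome and tolerates heavy-tailed errors. When the target sample is small and the features are many, it is natural to borrow data from related populations. For linear models, \citet{li2022} do so by fitting a Lasso to the pooled data and correcting it with a second Lasso on the target. \citet{tian2023} treat generalized linear models. \citet{jin2022} carry the scheme over to quantile regression. They fit a penalized quantile regression to each sample, replace the outcomes by the surrogate responses of \citet{chen2020}, and then run the two Lasso steps. Other transfer methods for quantile regression are studied by \citet{huang2022}, \citet{bai2024}, \citet{zhang2025} and \citet{xing2026}. Those papers concern different estimators, and we know of no second proof for the estimator of \citet{jin2022}.

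The main result of \citet{jin2022}, their Theorem~4.1, bounds the estimation and prediction errors when the informative sources are known. The difficulty is that the surrogate responses are discontinuous functions of an initial estimator computed from the same data. The original proof handles this by quoting Proposition~11 of \citet{chen2020}, which rests on discretization arguments around the true coefficient. That proposition presupposes a rate and a support property for the initial estimator, which are taken from \citet{fan2014}. Two separate Lasso analyses follow, using restricted eigenvalue theorems of \citet{raskutti2010} and \citet{zhou2009}.

We give a proof that uses none of these results. By Stein's identity, the expected quantile score at a coefficient with error $\bDelta$ is exactly $g(0)\bSigma\bDelta$, where $g$ is the density of the \emph{residual} at that coefficient. The kernel estimator in the procedure is computed from residuals, so it estimates this same $g(0)$. We therefore need no Taylor expansion, and we never compare the kernel estimator with the error density. Since the identity holds for every $\bDelta$, we need no preliminary consistency result either. One uniform estimate gives first the rate of the initial estimator and then the bound on the surrogate score. A single Lasso inequality, applied twice, finishes the proof.

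The individual tools are known. The identity is due to \citet{stein1981}, and its use in regression with Gaussian features goes back to \citet{brillinger1982}. The reduction to the true support is the primal--dual witness argument of \citet{wainwright2009}. Integrating a relative deviation bound over level sets is a device of \citet{vapnik1998}. The Lasso inequality is of the standard weak-sparsity type \citep{negahban2012}, and the pooled coefficient and two-stage outline come from \citet{li2022}. Our contribution is the direct route to the surrogate score bound, Lemma~\ref{lem:score}, and the counterexamples.

The counterexamples are needed because the printed theorem cannot be proved verbatim. We keep its estimator, its two losses and its probability bound. We obtain the rate at which the original proof actually arrives, under conditions that cover those it uses. Section~\ref{sec:theory} lists the differences.

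Section~\ref{sec:model} fixes the model and Section~\ref{sec:est} recalls the estimator. Section~\ref{sec:theory} states the assumptions and the theorem, and Section~\ref{sec:disc} comments on the scope of the argument. Appendix~\ref{sec:proofs} contains the whole proof. Appendix~\ref{sec:counter} contains the counterexamples and is not used in the proof.

\section{Setup for Transfer Learning of Quantiles}\label{sec:model}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, $\ell_1$ and maximum norms of a vector. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. The $j$th coordinate vector is $\be_j$, indicators are written $I(\cdot)$, and $\vee,\wedge$ denote maximum and minimum. The positive constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ do not vary with the sample sizes or the dimension. Statements that involve $o(1)$ conditions are meant for all sufficiently large samples.

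Population $0$ is the target and populations $1,\dots,K$ are the sources. Fix $\tau\in(0,1)$. From population $k$ we observe $n_k$ independent copies of $(\bx^{(k)},y^{(k)})\in\R^p\times\R$, where
\[
y^{(k)}=\bx^{(k)\top}\bbeta^{(k)}+\epsilon^{(k)},\qquad \mathbb{P}(\epsilon^{(k)}\le0)=\tau .
\]
The error is independent of $\bx^{(k)}$ and has density $f^{(k)}$. The data are collected in $(\bX^{(k)},\by^{(k)})$, and $\hbSigma^{(k)}=\bX^{(k)\top}\bX^{(k)}/n_k$. The support of $\bbeta^{(k)}$ is $S_k$, of size $s_k$.

Let $\bdelta^{(k)}=\bbeta^{(k)}-\bbeta^{(0)}$. For $d>0$, the informative set is $\A=\{1\le k\le K:\|\bdelta^{(k)}\|_1\le d\}$. Put $\A_0=\A\cup\{0\}$, $N=\sum_{k\in\A_0}n_k$ and $\alpha_k=n_k/N$. Sums over $k$ run over $\A_0$. Let $\underline n_\A$ and $\overline n_\A$ be the smallest and largest $n_k$, and $\underline s_\A$ the smallest $s_k$, over $k\in\A_0$. The noise levels are
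\[
\gamma_k=\sqrt{\frac{\log(p\vee n_k)}{n_k}},\qquad
\gamma_\A=\sqrt{\frac{\log(p\vee\overline n_\A)}{N}} .
\]

\section{Oracle Estimation Procedure}\label{sec:est}

Given $\A$, the estimator of \citet{jin2022} is computed in four steps. Let $\rho_\tau(u)=u\{\tau-I(u\le0)\}$.

\medskip\noindent{\bf Step 1 (Initial fits).} For $k\in\A_0$, compute
\[
\hbbeta^{(k)}=\argmin_{\bb}\ \frac1{n_k}\sum_{i=1}^{n_k}\rho_\tau\big(y_i^{(k)}-\bx_i^{(k)\top}\bb\big)+\lambda_{0,k}\|\bb\|_1 .
\]

\noindent{\bf Step 2 (Surrogate responses).} With residuals $r_i^{(k)}=y_i^{(k)}-\bx_i^{(k)\top}\hbbeta^{(k)}$, a kernel $G$ and bandwidths $h_k$, set
\[
\widehat f^{(k)}=\frac1{n_kh_k}\sum_{i=1}^{n_k}G\big(r_i^{(k)}/h_k\big),\qquad
\widetilde y_i^{(k)}=\bx_i^{(k)\top}\hbbeta^{(k)}-\frac{I(r_i^{(k)}\le0)-\tau}{\widehat f^{(k)}} .
\]

\noindent{\bf Step 3 (Fusion).} Compute
\[
\hbbeta^\A=\argmin_{\bb}\ \frac1{2N}\sum_k\|\tby^{(k)}-\bX^{(k)}\bb\|^2+\lambda_1\|\bb\|_1 .
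\]

\noindent{\bf Step 4 (Debiasing).} Return $\hbbeta=\hbbeta^\A-\hbdelta^\A$, where
\[
\hbdelta^\A=\argmin_{\bdelta}\ \frac1{2n_0}\|\tby^{(0)}-\bX^{(0)}(\hbbeta^\A-\bdelta)\|^2+\lambda_2\|\bdelta\|_1 .
\]

Ties in Step~1 are broken by least Euclidean norm, and any minimizers may be used in Steps~3 and~4. The original paper writes a single $\lambda_0$ in Step~1. We allow, but do not require, this penalty to depend on $k$.

\section{Theoretical Analysis}\label{sec:theory}

The first six assumptions are those of \citet{jin2022}. We need them only for $k\in\A_0$.

\begin{assumption}[Sparsity]\label{a1}
$1\le s_k=O(n_k^\nu)$ for some $0<\nu<1/3$.
\end{assumption}

\begin{assumption}[Features]\label{a2}
$\bx^{(k)}\sim\mathcal N(\bm0,\bSigma^{(k)})$, and the eigenvalues of $\bSigma^{(k)}$ lie in $[c,C]$.
\end{assumption}

The bound $s_k\ge1$ only ensures that the bandwidth below is positive. With $\bSigma^\A=\sum_k\alpha_k\bSigma^{(k)}$, the heterogeneity of the features is measured by
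\[
\CS=1+\max_{k\in\A_0}\big\|(\bSigma^{(k)}-\bSigma^{(0)})(\bSigma^\A)^{-1}\big\|_\infty .
\]

\begin{assumption}[Sample sizes]\label{a3}
$|\A|=O(1)$, $K=O(n_0)$, and
\[
\frac{s_0\log p}{n_0+\min_{1\le k\le K}n_k}+\CS d\sqrt{\frac{\log p}{n_0}}=o(1).
\]
\end{assumption}

\begin{assumption}[Irrepresentability]\label{a4}
$\|\bSigma^{(k)}_{S_k^cS_k}(\bSigma^{(k)}_{S_kS_k})^{-1}\|_\infty\le1-a$ for a constant $a\in(0,1)$.
\end{assumption}

\begin{assumption}[Errors]\label{a5}
On a fixed interval $(-l,l)$ the density $f^{(k)}$ is bounded and Lipschitz, and $f^{(k)}(0)\ge c$.
\end{assumption}

\begin{assumption}[Kernel]\label{a6}
$G$ vanishes outside $(-1,1)$, integrates to one and has a bounded derivative. Also $h_k\asymp\sqrt{s_k\log n_k/n_k}$.
\end{assumption}

The next two assumptions are not listed in the original statement. Let $\theta_k=(s_k^3\log n_k/n_k)^{1/4}$, which tends to zero by Assumption~\ref{a1}.

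\begin{assumption}[Initial penalties]\label{a7}
$C_0\gamma_k\le\lambda_{0,k}\lesssim\gamma_k/\theta_k$ for a sufficiently large constant $C_0$, and $s_k\lambda_{0,k}^2=o(1)$.
\end{assumption}

\begin{assumption}[Contrasts]\label{a8}
$\max_{k\in\A_0}\|\bdelta^{(k)}\|=O(1)$.
\end{assumption}

Assumption~\ref{a7} covers the setting in which the original proof operates. The proposition quoted there assumes that $p$ is polynomial in the sample size. It is applied with the initial rate $\sqrt{s_k\log n_k/n_k}$, which corresponds to $\lambda_{0,k}\asymp\gamma_k$. For that choice, Assumption~\ref{a7} allows $\log p\lesssim n_k^{2/3}$. The printed common choice $\lambda_{0,k}\asymp\gamma_0$ also lies in the permitted interval when $n_0\lesssim n_k$ and $s_k^3n_k\log n_k\lesssim n_0^2$. Assumption~\ref{a8} is used in the original proof when the terms called $T_2$ and $T_3$ there are absorbed into $\lambda_1$. It holds whenever $d=O(1)$.

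\begin{theorem}[Rate of the oracle estimator]\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a8} hold, and take $\lambda_1\asymp\gamma_\A$ and $\lambda_2\asymp\gamma_0$ with sufficiently large constants. With probability at least $1-Ce^{-c\underline n_\A}-C\underline n_\A^{-\underline s_\A}-p^{-1}$,
\begin{equation}\label{eq:main}
\frac1{n_0}\|\bX^{(0)}(\hbbeta-\bbeta^{(0)})\|^2\vee\|\hbbeta-\bbeta^{(0)}\|^2
\lesssim s_0\gamma_\A^2+\big\{\CS d\gamma_0\wedge(\CS d)^2\big\}.
\end{equation}
If $\CS d\lesssim s_0\gamma_0$ or $\A=\emptyset$, the right side may be replaced by
\[
\xi_1=s_0\gamma_\A^2+\big\{s_0\gamma_0^2\wedge\CS d\gamma_0\wedge(\CS d)^2\big\}.
\]
\end{theorem}

\citet{jin2022} assert the rate $\xi_1$ under Assumptions~\ref{a1}--\ref{a6} alone, with $\lambda_{0,k}\asymp\gamma_0$. The entry $s_0\gamma_0^2$ is not derived in their proof, and it is false in general. In Example~\ref{ex:rate} all eight assumptions hold, \eqref{eq:main} is attained, and the error is of larger order than $\xi_1$. Examples~\ref{ex:contrast}--\ref{ex:dim} show that even \eqref{eq:main} fails if Assumption~\ref{a8}, or any one clause of Assumption~\ref{a7}, is deleted.

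The rate \eqref{eq:main} has the same form as the $\ell_2$ bound of \citet{tian2023} for generalized linear models. An improvement over the target-only rate is claimed by \citet{jin2022} for $\CS d\le\sqrt{s_0}\,\gamma_0$ and $N\gg n_0$. In that range Assumption~\ref{a8} follows from Assumption~\ref{a7}, and Theorem~\ref{thm:main} gives the printed rate $\xi_1$.

\section{Discussion}\label{sec:disc}

The proof is short because it makes full use of the Gaussian features in Assumption~\ref{a2}. They give both the independence that removes the inactive coordinates and the exact form of the expected score. Our argument therefore does not replace that of \citet{chen2020} for sub-Gaussian features. We also do not treat the second theorem of \citet{jin2022}, on detecting $\A$. Example~\ref{ex:rate} shows that debiasing alone does not prevent negative transfer when $d$ is large, so some selection of sources is needed in that case.

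\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{sec:proofs}

\subsection{Lemmas}

We quote two standard inequalities and prove two lemmas.

\begin{lemma}[{\citealp[Theorem~4.6.1]{vershynin2018}}]\label{lem:cov}
Let $\hbSigma=\bX^\top\bX/n$, where $\bX$ has $n$ independent $\mathcal N(\bm0,\bSigma)$ rows and $\bSigma$ has bounded eigenvalues. Fix a subspace $V$ of dimension $m$, and let $0\le t\le n-m$. With probability at least $1-2e^{-t}$,
\[
|\bu^\top(\hbSigma-\bSigma)\bv|\lesssim\sqrt{(m+t)/n}\,\|\bu\|\|\bv\|\qquad\text{for all }\bu,\bv\in V.
\]
\end{lemma}

\begin{lemma}[{Vapnik and Chervonenkis; see \citealp[Theorem~5.1]{boucheron2005}}]\label{lem:vc}
Let $P_n$ be the empirical measure of $n$ independent draws from $P$. Suppose that a class $\mathcal B$ of sets picks out at most $M$ subsets of any $2n$ points. Let $t>0$ and $\eta=\{\log(4M)+t\}/n$. With probability at least $1-2e^{-t}$,
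\begin{equation}\label{eq:vc}
|P_n(B)-P(B)|\lesssim\sqrt{\eta P(B)}+\eta\qquad\text{for all }B\in\mathcal B .
\end{equation}
\end{lemma}

We use this only for intersections of at most three half-spaces, open or closed, in $\R^{s+1}$. Sauer's lemma gives $M\le(2n+1)^{3(s+2)}$. Hence \eqref{eq:vc} holds for these sets with $\eta=s\log n/n$ and probability at least $1-2n^{-s}$.

Let $\teps^{(k)}=\tby^{(k)}-\bX^{(k)}\bbeta^{(k)}$ be the surrogate noise.

\begin{lemma}[Surrogate score]\label{lem:score}
Let Assumptions~\ref{a1}, \ref{a2} and \ref{a4}--\ref{a7} hold, and let $k\in\A_0$. With probability at least $1-Cn_k^{-s_k}-C(p\vee n_k)^{-2}$, we have $\widehat f^{(k)}\gtrsim1$ and
\[
\|\bX^{(k)\top}\teps^{(k)}\|_\infty/n_k\lesssim\gamma_k+\theta_k\lambda_{0,k}\lesssim\gamma_k .
\]
\end{lemma}

\begin{proof}
Drop the index $k$, and write $\mu=\lambda_{0,k}$, $\eta=s\log n/n$ and $T=C\sqrt{\log(p\vee n)}$ with $C$ large. The definitions and Assumption~\ref{a1} give
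\begin{equation}\label{eq:scales}
h\asymp\sqrt\eta,\qquad \sqrt s\,\eta^{1/4}=\theta,\qquad \sqrt s\,\eta\le\theta^2\gamma,\qquad T\eta\lesssim\gamma .
\end{equation}
We intersect a bounded number of events, each failing with probability $O\{n^{-s}+(p\vee n)^{-2}\}$.

\medskip\noindent\emph{Part 1: reduction to the support.}
Write $\bX_{S^c}=\bX_S\bSigma_{SS}^{-1}\bSigma_{SS^c}+\bm Z$, where $\bm Z$ is independent of $(\bX_S,\beps)$. Let $\bw\in\R^n$ be a given function of $(\bX_S,\beps)$. Conditionally on $(\bX_S,\beps)$, the entries of $\bm Z^\top\bw$ are centered Gaussian with variance $O(\|\bw\|^2)$. By a union bound and Assumption~\ref{a4},
\begin{equation}\label{eq:off}
\|\bX_{S^c}^\top\bw\|_\infty/n\le(1-a)\|\bX_S^\top\bw\|_\infty/n+C\gamma\|\bw\|/\sqrt n .
\end{equation}

Solve Step~1 over vectors supported on $S$. Call the solution $\bb$ and its residuals $r_i$. The optimality conditions provide a vector $\bw$, which we choose as a function of $(\bX_S,\beps)$, such that
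\begin{equation}\label{eq:kkt}
w_i\in\partial\rho_\tau(r_i)\subset[\tau-1,\tau],\qquad \bX_S^\top\bw/n\in\mu\,\partial\|\bb_S\|_1 .
\end{equation}
By \eqref{eq:off}, $\|\bX_{S^c}^\top\bw\|_\infty/n\le(1-a)\mu+C\gamma<\mu$ when $C_0$ is large. By convexity and \eqref{eq:kkt}, the objective at any $\bb'\in\R^p$ exceeds its value at $\bb$ by at least $(\mu-\|\bX_{S^c}^\top\bw\|_\infty/n)\|\bb'_{S^c}\|_1$. So the full and restricted problems have the same minimizers.

We may therefore compute $\teps$ from the restricted solution, setting it to zero if $\widehat f=0$. It is then a function of $(\bX_S,\beps)$. By a second use of \eqref{eq:off}, it suffices to prove
\begin{equation}\label{eq:goal}
\widehat f\gtrsim1,\qquad \|\teps\|\lesssim\sqrt n,\qquad \|\bX_S^\top\teps\|_\infty/n\lesssim\gamma+\theta\mu .
\end{equation}
From now on $\bx$, $\bSigma$ and $\hbSigma$ are restricted to $S$. Let $P$ and $P_n$ be the law and the empirical law of $(\bx,\epsilon)\in\R^{s+1}$. We work on the event that \eqref{eq:vc} holds and
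\begin{equation}\label{eq:basic}
\|\hbSigma-\bSigma\|_{\rm op}\lesssim\sqrt\eta,\qquad
\max_{i\le n,\,j\in S}|x_{ij}|\le T,\qquad
\big\|P_n[\bx\{I(\epsilon\le0)-\tau\}]\big\|_\infty\lesssim\gamma .
\end{equation}
The first bound is Lemma~\ref{lem:cov} with $t=s\log n$. The other two are Gaussian tail bounds, the last taken conditionally on $\beps$.

\medskip\noindent\emph{Part 2: the score and the kernel estimator at an arbitrary point.}
For $\bDelta\in\R^s$ put $r=\epsilon-\bx^\top\bDelta$ and $\sigma=\|\bDelta\|\wedge1$, and let $g(t)=\E f(t+\bx^\top\bDelta)$ be the density of $r$. Define
\[
\bPsi=P_n[\bx\{I(r\le0)-\tau\}],\qquad \widehat f=P_n[G(r/h)]/h .
\]
We claim that, simultaneously for all $\bDelta$,
\begin{equation}\label{eq:unif}
\|\bPsi-g(0)\bSigma\bDelta\|_\infty\lesssim\gamma+\sqrt{\sigma\eta},\qquad
|\widehat f-g(0)|\lesssim\eta^{1/4},\qquad
g(0)\gtrsim\frac1{1\vee\|\bDelta\|}.
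\end{equation}
The third bound holds because $f\gtrsim1$ on a fixed interval around zero and $\bx^\top\bDelta$ is centered Gaussian with variance $O(\|\bDelta\|^2)$.

For the first bound, let $F$ be the distribution function of $\epsilon$. Gaussian integration by parts gives the exact identity
\begin{equation}\label{eq:stein}
P[\bx\{I(r\le0)-\tau\}]=\E[\bx F(\bx^\top\bDelta)]=\bSigma\bDelta\,\E f(\bx^\top\bDelta)=g(0)\bSigma\bDelta .
\end{equation}
Now $I(r\le0)-I(\epsilon\le0)$ is the difference of the indicators of $\{0<\epsilon\le\bx^\top\bDelta\}$ and $\{\bx^\top\bDelta<\epsilon\le0\}$. Let $B$ be either set. Assumption~\ref{a5} gives $P(|\epsilon|\le u)\lesssim u\wedge1$ for all $u\ge0$. Hence, by Cauchy--Schwarz,
\[
P(B,\ |x_j|>t)\lesssim\E\big[(|\bx^\top\bDelta|\wedge1)I(|x_j|>t)\big]\lesssim\sigma e^{-ct^2}.
\]
Write $x_j=\int_0^\infty\{I(x_j>t)-I(x_j<-t)\}\,dt$, and apply \eqref{eq:vc} to $B\cap\{\pm x_j>t\}$ for $t\le T$. For $t>T$ these sets contain no sample point. Thus
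\[
|(P_n-P)[x_jI_B]|\lesssim\int_0^T\Big(\sqrt{\eta\sigma e^{-ct^2}}+\eta\Big)dt+\int_T^\infty e^{-ct^2}dt\lesssim\sqrt{\sigma\eta}+\gamma .
\]
With \eqref{eq:basic} and \eqref{eq:stein}, this proves the first bound.

For the second bound, note that $g$ is bounded and Lipschitz on $[-l/4,l/4]$, uniformly in $\bDelta$. Indeed, a cutoff splits $f$ into a bounded Lipschitz function and a function of mass at most one that vanishes on $[-l/2,l/2]$. Convolution preserves the bounds on the first piece. For the second, centered Gaussian densities and their derivatives are bounded outside $(-l/4,l/4)$, uniformly in the variance. It follows that $P(|r|\le h)\lesssim h$ and $P[G(r/h)]/h=g(0)+O(h)$. Since $G(r/h)=\int_{-1}^1G'(u)I(hu<r\le h)\,du$, inequality \eqref{eq:vc} gives
\[
|\widehat f-g(0)|\lesssim h+(\sqrt{\eta h}+\eta)/h\lesssim\eta^{1/4}.
\]

\medskip\noindent\emph{Part 3: substitution of the initial estimator.}
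Take $\bDelta=\bb_S-\bbeta_S$. In \eqref{eq:kkt}, $w_i=\tau-I(r_i\le0)$ unless $r_i=0$. The hyperplane $\{r=0\}$ is $P$-null, so \eqref{eq:vc} gives $P_n(r=0)\lesssim\eta$. Hence $\|\bPsi\|_\infty\le\mu+CT\eta\lesssim\mu$, and \eqref{eq:unif} yields
\[
\sigma\lesssim g(0)\|\bDelta\|\lesssim\sqrt s\,\|g(0)\bSigma\bDelta\|_\infty\lesssim\sqrt s\,\mu+\sqrt{s\eta\sigma}.
\]
So $\sigma\lesssim\sqrt s\,\mu+s\eta\lesssim\sqrt s\,\mu=o(1)$, by \eqref{eq:scales} and Assumption~\ref{a7}. Therefore $\|\bDelta\|=\sigma$, $\widehat f\gtrsim1$ and $\|\teps\|\le\|\bX_S\bDelta\|+\sqrt n/\widehat f\lesssim\sqrt n$. Finally,
\[
\frac{\bX_S^\top\teps}{n}=\hbSigma\bDelta-\frac{\bPsi}{\widehat f}
=(\hbSigma-\bSigma)\bDelta+\frac{\widehat f-g(0)}{\widehat f}\,\bSigma\bDelta-\frac{\bPsi-g(0)\bSigma\bDelta}{\widehat f}.
\]
By \eqref{eq:basic} and \eqref{eq:unif}, its maximum norm is $O(\sigma\eta^{1/4}+\gamma+\sqrt{\sigma\eta})$. By \eqref{eq:scales}, $\sigma\eta^{1/4}\lesssim\theta\mu$ and $\sigma\eta\lesssim\theta^2\gamma\mu\lesssim(\theta\mu)^2$. This proves \eqref{eq:goal}.
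\end{proof}

\begin{lemma}[Lasso inequality]\label{lem:lasso}
Suppose that $\|\bv\|^2\lesssim\|\bW\bv\|^2+\lambda^2\|\bv\|_1^2$ for all $\bv$. Let $\bz=\bW\bb^*+\beps+\bq$ with $\|\bW^\top\beps\|_\infty\le\lambda/2$, and let $\widehat\bb$ minimize $\frac12\|\bz-\bW\bb\|^2+\lambda\|\bb\|_1$. For an index set $S$, put
\[
R=|S|\lambda^2+\lambda\|\bb^*_{S^c}\|_1+\|\bq\|^2 .
\]
If $R=o(1)$, then $\bv=\widehat\bb-\bb^*$ satisfies $\|\bW\bv\|^2+\|\bv\|^2+\lambda\|\bv\|_1\lesssim R$.
\end{lemma}

\begin{proof}
Comparing the objective at $\widehat\bb$ and at $\bb^*$ gives
\begin{align*}
\tfrac12\|\bW\bv\|^2&\le(\beps+\bq)^\top\bW\bv+\lambda(\|\bb^*\|_1-\|\widehat\bb\|_1)\\
&\le\tfrac\lambda2\|\bv\|_1+\|\bq\|^2+\tfrac14\|\bW\bv\|^2+\lambda\big(2\|\bv_S\|_1+2\|\bb^*_{S^c}\|_1-\|\bv\|_1\big).
\end{align*}
Since $\lambda\|\bv_S\|_1\le\sqrt R\,\|\bv\|$, the quantity $M=\|\bW\bv\|^2+\lambda\|\bv\|_1$ satisfies $M\lesssim R+\sqrt R\,\|\bv\|$. By hypothesis, $\|\bv\|^2\lesssim M+M^2\lesssim R+\sqrt R\,\|\bv\|+R\|\bv\|^2$. As $R=o(1)$, we get $\|\bv\|^2\lesssim R$ and then $M\lesssim R$.
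\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Following \citet{li2022}, define the pooled coefficient $\bbeta^\A=\bbeta^{(0)}+\bdelta^\A$ by
\[
\bdelta^\A=(\bSigma^\A)^{-1}\sum_k\alpha_k\bSigma^{(k)}\bdelta^{(k)},
\]
and let $D=\|\bdelta^\A\|_1$. The columns of $\bm M_k=(\bSigma^\A)^{-1}(\bSigma^{(k)}-\bSigma^{(0)})$ have $\ell_1$ norm at most $\CS-1$, and $(\bSigma^\A)^{-1}\bSigma^{(k)}=\bm I+\bm M_k-\sum_{k'}\alpha_{k'}\bm M_{k'}$. Hence $D\le2\CS d$. Also $D=0$ if $\A=\emptyset$. Both assertions of the theorem therefore follow once we bound the two losses by a multiple of
\[
\xi=s_0\lambda_1^2+(\lambda_2D\wedge D^2).
\]

We will use
\begin{equation}\label{eq:small}
\lambda_1\lesssim\lambda_2,\qquad s_0\lambda_2^2=o(1),\qquad \lambda_2D=o(1),
\end{equation}
which imply $\xi=o(1)$. The first relation holds because $\log(p\vee x)/x$ decreases for $x\ge3$, and the second follows from Assumption~\ref{a7}. The third follows from Assumption~\ref{a3} if $p\ge\sqrt{n_0}$. Otherwise it follows from $D\le\sqrt p\,\|\bdelta^\A\|\lesssim n_0^{1/4}$, by Assumption~\ref{a8}.

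Since $\sum_k\alpha_k\bSigma^{(k)}(\bbeta^{(k)}-\bbeta^\A)=\bm0$, the score of Step~3 at $\bbeta^\A$ is
\begin{equation}\label{eq:zeta}
\bzeta=\sum_k\alpha_k\Big\{\frac{\bX^{(k)\top}\teps^{(k)}}{n_k}+(\hbSigma^{(k)}-\bSigma^{(k)})(\bbeta^{(k)}-\bbeta^\A)\Big\}.
\end{equation}
Let $E_1$ be the event that $\|\bzeta\|_\infty\le\lambda_1/2$ and $\|\bX^{(0)\top}\teps^{(0)}\|_\infty/n_0\le\lambda_2/2$. Let $E_2$ be the event that
\begin{equation}\label{eq:re}
|\bv^\top(\hbSigma^{(k)}-\bSigma^{(k)})\bv|\le\tfrac12\bv^\top\bSigma^{(k)}\bv+C\gamma_k^2\|\bv\|_1^2
\qquad\text{for all }\bv\in\R^p,\ k\in\A_0 .
\end{equation}
We have $\hbbeta-\bbeta^{(0)}=\hbu-\hbv$, where $\hbu=\hbbeta^\A-\bbeta^\A$ and $\hbv=\hbdelta^\A-\bdelta^\A$. We bound these two vectors on $E_1\cap E_2$ and then estimate the probability of that event.

\medskip\noindent\emph{(i) Fusion.}
Let $\bW$ be the stacked design divided by $\sqrt N$. Averaging \eqref{eq:re} with weights $\alpha_k$ verifies the design condition of Lemma~\ref{lem:lasso}, since $\sum_k\alpha_k\gamma_k^2\le|\A_0|\gamma_\A^2$. Apply the lemma with $\bb^*=\bbeta^\A$, $S=S_0$ and $\bq=\bm0$. Here $R\le s_0\lambda_1^2+\lambda_1D\lesssim\xi$, because $\lambda_1D\lesssim\lambda_2D$ and $\lambda_1D\le\lambda_1^2+D^2$. Thus $\|\hbu\|^2\lesssim\xi$ and $\|\hbu\|_1\lesssim s_0\lambda_1+D$. By \eqref{eq:re} for $k=0$ and \eqref{eq:small},
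\[
\|\bX^{(0)}\hbu\|^2/n_0\lesssim\xi+(s_0\lambda_2^2)\,s_0\lambda_1^2+(\lambda_2D)^2\lesssim\xi .
\]

\noindent\emph{(ii) Debiasing.}
Step~4 is a Lasso with response
\[
\bX^{(0)}\hbbeta^\A-\tby^{(0)}=\bX^{(0)}\bdelta^\A-\teps^{(0)}+\bX^{(0)}\hbu .
\]
Apply Lemma~\ref{lem:lasso} with $\bW=\bX^{(0)}/\sqrt{n_0}$, $\bb^*=\bdelta^\A$, $S=\emptyset$ and $\bq=\bW\hbu$. By (i),
\[
\|\bW\hbv\|^2+\|\hbv\|^2+\lambda_2\|\hbv\|_1\lesssim\xi+\lambda_2D .
\]
If $\lambda_2D\le\xi$, this is the required bound. Otherwise $D^2\le\xi$ and $\|\hbv\|_1\lesssim D$, so \eqref{eq:re} gives $\|\bW\hbv\|^2+\|\hbv\|^2\lesssim\|\hbv\|_1^2\lesssim\xi$.

\medskip\noindent\emph{(iii) Probability of the events.}
For $E_1$, Lemma~\ref{lem:score} bounds the first term in the braces of \eqref{eq:zeta} by $C\gamma_k$ in maximum norm. For the second term, apply Lemma~\ref{lem:cov} to the span of $\be_j$ and $\bbeta^{(k)}-\bbeta^\A$ with $t=3\log(p\vee n_k)$, and take a union bound over $j$. This also gives $C\gamma_k$, since $\|\bbeta^{(k)}-\bbeta^\A\|\lesssim1$ by Assumption~\ref{a8}. As $\alpha_k\gamma_k\le\gamma_\A$ and $|\A|=O(1)$, these bounds imply $E_1$.

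For $E_2$ we use the usual passage from sparse to arbitrary vectors \citep{candes2006,loh2012}. Fix a small constant $c_0$ and put $m=\lceil c_0/\gamma_k^2\rceil$. There are at most $p^{2m}\le e^{4c_0n_k}$ coordinate subspaces of dimension $2m\wedge p$. Apply Lemma~\ref{lem:cov} to each with $t=5c_0n_k$. With probability at least $1-2e^{-c_0n_k}$,
\[
|\bu^\top(\hbSigma^{(k)}-\bSigma^{(k)})\bu'|\lesssim\sqrt{c_0}\,\|\bu\|\|\bu'\|\qquad\text{for all $m$-sparse }\bu,\bu'.
\]
Split any $\bv$ into blocks $\bv_1,\bv_2,\dots$ of $m$ coordinates, in decreasing order of magnitude. Then $\|\bv_{i+1}\|\le\|\bv_i\|_1/\sqrt m$. Summing over pairs of blocks bounds the left side of \eqref{eq:re} by $C\sqrt{c_0}\,(\|\bv\|+\|\bv\|_1/\sqrt m)^2$. This gives \eqref{eq:re} when $c_0$ is small.

The total failure probability is at most $C\sum_k\{e^{-c_0n_k}+n_k^{-s_k}+(p\vee n_k)^{-2}\}$. Since $|\A|$ is bounded and $(p\vee n_k)^2\ge pn_k$, it is eventually at most $Ce^{-c\underline n_\A}+C\underline n_\A^{-\underline s_\A}+p^{-1}$. \qed

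\section{Counterexamples to the Original Statement}\label{sec:counter}

Throughout, $K=1$, $\A=\{1\}$, $\bSigma^{(0)}=\bSigma^{(1)}=\bm I$ and $\tau=1/2$. The errors are standard normal and the two samples are independent. We use the printed tuning $\lambda_{0,k}=\lambda_0\asymp\gamma_0$, $\lambda_1\asymp\gamma_\A$, $\lambda_2\asymp\gamma_0$, with large constants as the original proof requires. Every example has bounded coefficients and satisfies Assumptions~\ref{a1}--\ref{a6}. Assertions hold with probability tending to one as $n\to\infty$. The probability claimed in the original theorem also tends to one in each case.

Write $\bu=\hbbeta^\A-\bbeta^{(0)}$ and $\bv=\hbbeta-\bbeta^{(0)}$. If $p=o(n_0\wedge n_1)$, both sample covariance matrices tend to $\bm I$ in operator norm. The optimality conditions of Step~3 then give
\begin{equation}\label{eq:c1}
\|\bu-\bdelta^\A-\bzeta\|\le o(\|\bzeta\|)+2\sqrt p\,\lambda_1 .
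\end{equation}
Suppose also that Lemma~\ref{lem:score} applies to the target. For each $j$, either $\widehat\delta^\A_j=0$ and $v_j=u_j$, or the optimality condition of Step~4 is tight and $|(\hbSigma^{(0)}\bv)_j|\ge\lambda_2/2$. Hence
\begin{equation}\label{eq:c2}
\|\bv\|^2\gtrsim\sum_{j=1}^p(u_j^2\wedge\lambda_2^2).
\end{equation}
Finally, for any $p$, the initial estimator is zero when $\|\bX^{(k)\top}\sign(\by^{(k)})\|_\infty/(2n_k)<\lambda_0$. By \eqref{eq:stein}, the vector $\bX^{(k)\top}\sign(\by^{(k)})/(2n_k)$ has mean $g_k\bbeta^{(k)}$, where $g_k=\{2\pi(1+\|\bbeta^{(k)}\|^2)\}^{-1/2}$. Its deviation from the mean is $O(\gamma_k)$ in maximum norm. So for $n_k\ge n_0$,
\begin{equation}\label{eq:c3}
g_k\|\bbeta^{(k)}\|_\infty=o(\lambda_0)\quad\text{implies}\quad \hbbeta^{(k)}=\bm0,\quad \tby^{(k)}=\sign(\by^{(k)})/(2\widehat f^{(k)}).
\end{equation}

\begin{example}[The entry $s_0\gamma_0^2$]\label{ex:rate}
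Let $n_0=n_1=n$, and let $p\to\infty$ with $p\le n^{1/4}$. Take $\bbeta^{(0)}=\be_1$, $\bdelta^{(1)}=M\gamma_0(1,\dots,1)^\top$ and $d=Mp\gamma_0$, for a large constant $M$. All eight assumptions hold, and $\|\bdelta^{(1)}\|\to0$, so the tuning constants need not depend on $M$. On $E_1$, \eqref{eq:c1} gives $\|\bu-\bdelta^{(1)}/2\|\le3\sqrt p\,\lambda_1$. Thus at least $3p/4$ coordinates satisfy $u_j\ge M\gamma_0/2-6\lambda_1\ge\lambda_2$. By \eqref{eq:c2}, $\|\bv\|^2\gtrsim p\gamma_0^2\asymp d\gamma_0$, whereas $\xi_1\asymp\gamma_0^2$. The ratio $d/(s_0\gamma_0)=Mp$ may diverge arbitrarily slowly.
\end{example}

\begin{example}[Unbounded contrasts]\label{ex:contrast}
Let $n_0=n_1=n$, $p=\lfloor n^{0.9}\rfloor$ and $d=\lfloor n^{0.1}\rfloor$. Take $\bbeta^{(0)}=\be_1$ and $\bdelta^{(1)}=\be_1+\dots+\be_d$. Only Assumption~\ref{a8} fails. By \eqref{eq:zeta} and Lemma~\ref{lem:score}, $\bzeta$ is within $O(\gamma_0)$ in maximum norm of $\bzeta'=(\hbSigma^{(1)}-\hbSigma^{(0)})\bdelta^{(1)}/4$. Lemma~\ref{lem:cov} gives $\|\bzeta'\|^2\lesssim pd/n$, so \eqref{eq:c1} gives $\sum_{j>d}(u_j-\zeta'_j)^2=o(pd/n)$. Given the first $d$ columns of both designs, the $\zeta'_j$ with $j>d$ are independent centered Gaussians with variance of order $d/n\gg\lambda_2^2$. A fixed fraction of the $|u_j|$ therefore exceed $\lambda_2$. By \eqref{eq:c2}, $\|\bv\|^2\gtrsim p\gamma_0^2\gg d\gamma_0$, and \eqref{eq:main} fails.
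\end{example}

\begin{example}[A common initial penalty]\label{ex:penalty}
Let $n_1=n$, $n_0=\lfloor n^\kappa\rfloor$ with $0<\kappa<1/2$, $p=\lfloor\log n\rfloor$ and $d=1/n$. Take $\bbeta^{(0)}=\bbeta^{(1)}=n_0^{-1/2}\be_1$. Only the bound $\lambda_{0,1}\lesssim\gamma_1/\theta_1$ fails. By \eqref{eq:c3},
\[
\bX^{(1)\top}\teps^{(1)}/n=n_0^{-1/2}\big(g_1/\widehat f^{(1)}-1\big)\be_1+O_P(\sqrt{p/n}),
\]
and $\widehat f^{(1)}$ is an ordinary kernel estimator based on the $y_i^{(1)}$. By the Lindeberg theorem, $\sqrt{nh_1}(\widehat f^{(1)}-g_1)$ has a nondegenerate normal limit, and $nh_1\asymp\sqrt{n\log n}$. The target contributes $O(\gamma_\A)$ to each coordinate of $\bzeta$. Hence $\|\bzeta\|^2\ge n^{-\kappa-1/2}/\log n\gg p\lambda_1^2$. By \eqref{eq:c1} and \eqref{eq:c2}, $\|\bv\|^2\gtrsim n^{-\kappa-1/2}/\log n$. The right side of \eqref{eq:main} is only of order $\log n/n$.

To violate only the lower bound on $\lambda_{0,1}$, take instead $n_1=n$, $p=n^2$, $n_0=n^3$ and $\bbeta^{(0)}=\bbeta^{(1)}=\be_1$. Let $\bw$ be a dual vector for the full Step~1 problem of the source. Lemma~\ref{lem:cov}, applied to the transposed design, gives $\sqrt p\,\|\bw\|\lesssim\|\bX^{(1)\top}\bw\|\le\sqrt p\,n\lambda_0$, so $\|\bw\|\to0$. A nonzero residual forces $|w_i|=1/2$, so all residuals vanish and $\widehat f^{(1)}=G(0)/h_1$. Assumption~\ref{a6} permits $G(0)=0$, and the estimator is then undefined.
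\end{example}

\begin{example}[Very large dimension]\label{ex:dim}
Let $n_0=n$, $n_1=n^2$, $\log p\asymp n^{0.9}$, $s=\lfloor n^{0.3}\rfloor$ and $d=1/n$. Take $\bbeta^{(0)}=\bbeta^{(1)}=\be_1+\dots+\be_s$. The argument below holds for any $\lambda_{0,1}$, and with $\lambda_{0,1}=C_0\gamma_1$ only the clause $s_0\lambda_{0,0}^2=o(1)$ fails. Since $g_0\asymp s^{-1/2}=o(\gamma_0)$, \eqref{eq:c3} shows that all $|\widetilde y_i^{(0)}|$ are equal. So $\|\teps^{(0)}\|^2/n$ is at least the empirical variance of the $|\bx_i^{(0)\top}\bbeta^{(0)}|$, which is of order $s$. The columns $\bX_j^{(0)}$ with $j>s$ are independent of the surrogate noise computed from a zero initial fit. One of them therefore has $|\bX_j^{(0)\top}\teps^{(0)}|/n\gtrsim\sqrt s\,\gamma_0$. Step~4 forces $|\bX_j^{(0)\top}(\teps^{(0)}-\bX^{(0)}\bv)|/n\le\lambda_2$, and all columns have norm $O(\sqrt n)$. Hence $\|\bX^{(0)}\bv\|^2/n\gtrsim s\gamma_0^2\to\infty$, while the right side of \eqref{eq:main} tends to zero.
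\end{example}

\end{document}
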